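# Minimax Survival Estimation with Few or No Labels from Three Conditionally Independent Encounter Streams That Jump at Onset

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical event times in electronic health records are usually learned from $n$ manually reviewed charts, supplemented by $N\ge n$ unlabeled records. We determine what each source contributes in a nonparametric model with a bounded expected number of encounters per patient. The model has three encounter streams that are independent given the event time. Their mean rates do not anticipate the event, jump when it occurs, and are otherwise unknown functions of smoothness $s>2$. After the event, they may depend on both the current time and the event time.

We show that unlabeled records identify the event time distribution on the observation window. The minimax root mean squared error for an interior survival probability is, up to constants,
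$$\min\{N^{-(s+1)/(2s+4)},\ (nN)^{-(s+1)/(4s+5)},\ n^{-3/8}N^{-1/8}\}.$$
This is faster than root-$n$ whenever $N/n\to\infty$. If the event time follows a proportional odds model whose covariates affect the records only through the event time, the full coefficient vector has a root-$N$ asymptotically normal estimator that uses no labels.

**Keywords:** change point, electronic health records, minimax rate, point process, proportional odds model, semi-supervised learning.

## 1 Introduction

Electronic health records (EHR) contain the dates of diagnoses, procedures and notes for very large cohorts. They rarely contain the date of the clinical event under study. Chart review recovers that date, but only for a small sample. The precision of an EHR survival analysis is therefore usually governed by the number $n$ of reviewed charts, and not by the cohort size $N$.

Much effort has gone into easing this constraint. Uno et al. (2018) dated cancer recurrence by the sharpest change in a patient's encounter rate. Liang et al. (2021) developed this idea into a semi-supervised, multi-modal procedure. They estimate individual intensity curves using unlabeled records, and then fit a proportional odds (PO) model to features of the curves in the labeled set. Their root-$n$ theory treats the features as known, and their argument for feature consistency needs a growing number of encounters per patient.

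Other semi-supervised survival methods lower the variance of a supervised estimator (Ahuja et al., 2023; Zhou et al., 2026). Chan et al. (2021) showed that unlabeled proxies give the direction of a coefficient vector faster than root-$n$, while its length is still estimated at the root-$n$ rate.

We ask how many labels are needed if the premise behind change point annotation is true, so that encounter rates do change at the event. We assume three conditionally independent streams whose rates jump at the event time and do not anticipate it. Records are sparse, so the jump cannot be located consistently in any one of them. Under smoothness of order $s>2$ and the regularity conditions of Section 3, we prove three results.

1. Unlabeled records identify the event time distribution and all rate functions on the observation window. For Poisson streams, they yield an annotation rule whose absolute prediction error approaches the optimum at a polynomial rate.
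2. We find the minimax rate for a survival probability, up to constants, for every $0\le n\le N$. It has three regimes. When labels are relatively plentiful, the effective sample size is $n^{3/4}N^{1/4}$. For a restricted mean survival time it is $(nN)^{1/2}$.
3. If covariates affect the records only through the event time, their PO coefficients can be estimated at the root-$N$ rate without labels.

The closest earlier models are those of multi-path change point analysis. Joseph and Wolfson (1993) proved consistency of maximum likelihood for replicated sequences with random change times. Ritov et al. (2002) obtained rate-optimal estimators of the change time distribution when a Poisson rate switches from one level to another. Here the rate after the change is an unknown function of two variables, the streams need not be Poisson, and some change times are observed.

Identification from conditionally independent measurements is classical for finite mixtures (Hui and Walter, 1980; Hall and Zhou, 2003; Allman et al., 2009). Hu and Schennach (2008) treated a continuous latent variable under injectivity and a known centering of one measurement. They also gave root-$n$ theory for parametric components under high-level conditions. In our model the jump implies injectivity, and non-anticipation replaces the centering. Our unbiased scores resemble the bridge functions of Miao et al. (2018), and we use orthogonal corrections with sample splitting as in Chernozhukov et al. (2018).

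Section 2 presents the models and estimators. Section 3 gives the asymptotic results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Semi-supervised Estimation

Let $T\in(0,\infty]$ be the event time, with distribution function $F$ and survival function $S=1-F$. A record $\mathcal N=(\mathcal N_1,\mathcal N_2,\mathcal N_3)$ consists of three point processes on $[0,1]$, such as diagnosis codes, procedure codes and mentions in notes. The labeled set $\mathscr L$ has $n$ independent copies of $\{\min(T,1),I(T\le1),\mathcal N\}$. The independent unlabeled set $\mathscr U$ has $N$ copies of $\mathcal N$. We take $N$ even for convenience.

### 2.1 Models

**Point Process Model.** Given $T$, the three streams are independent and
$$E\{\mathcal N_j(du)\mid T=t\}=\lambda_j(u\mid t)\,du,\qquad \lambda_j(u\mid t)=a_j(u)+k_j(u,t)I(t\le u).\tag{1}$$
The background rate $a_j$ is unknown. So is the excess rate $k_j$, which is defined on $\mathcal T=\{(u,t):0\le t\le u\le1\}$. The jump $k_j(t,t)$ is nonzero.

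Only the conditional mean of each stream is specified, so a stream may have its own random intensity or clustering. A single stream that is Poisson given $T$ is also covered, by allocating its points at random to three groups.

**Event Time Model.** The density $f$ of $T$ on $[0,1]$ is unknown. We write $\theta=(f,a_1,a_2,a_3,k_1,k_2,k_3)$ and let $\Theta$ be the parameter set in condition (C2) below. When baseline covariates $\mathbf Z$ are recorded, we also consider the PO model
$$\mathrm{pr}(T\le t\mid \mathbf Z)=\pi\{\alpha(t),\boldsymbol\beta,\mathbf Z\},\qquad \pi(\alpha,\boldsymbol\beta,\mathbf z)=\frac{\alpha\exp(\boldsymbol\beta^{\sf T}\mathbf z)}{1+\alpha\exp(\boldsymbol\beta^{\sf T}\mathbf z)},\qquad t\le 1,\tag{2}$$
with $\alpha(\cdot)$ unknown.

### 2.2 Estimation

Fix $0<t_0<t_1<\tau_0<\tau<1$ and put $c_0=\min(t_0,\tau_0-t_1)/2$. The targets are $S(t_0)$, the restricted mean $\int_{t_0}^{t_1}S(u)du$, and $\boldsymbol\beta$. Split $\mathscr U$ into halves $\mathscr U_1$ and $\mathscr U_2$. Let $\mathbb P_1$, $\mathbb P_2$ and $\mathbb P_{\mathscr L}$ denote averages over the two halves and over $\mathscr L$.

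#### 2.2.1 Step I: A Pilot Estimator from Unlabeled Records

For nonempty $J\subset\{1,2,3\}$ and intervals $I_j\subset[0,1]$, let
$$M^\theta_J\Big(\prod_{j\in J}I_j\Big)=E\prod_{j\in J}\mathcal N_j(I_j).$$
By (1), these moment measures depend only on $\theta$. Let $\widehat M_J$ be their empirical versions in $\mathscr U_1$. Choose
$$\frac1{4s}<\gamma<\frac1{2s+4},\qquad \ell=N^{-\gamma},\qquad \rho=\ell^s,$$
which is possible because $s>2$. Then $\rho=o(N^{-1/4})$. Define
$$\|M\|_\ell=\max_J\sup_{(I_j)}\frac{|M_J(\prod_{j\in J} I_j)|}{\prod_{j\in J}(|I_j|+\ell)^{1/2}}.$$
The pilot $\tilde\theta$ minimizes $\|\widehat M-M^\theta\|_\ell$ over $\Theta$ to within $\ell^{s+2}$. It can be chosen measurably from a countable dense subset. A tilde marks quantities computed from the pilot.

#### 2.2.2 Step II: Estimation of the Survival Function

Define the Volterra operator
$$(\mathcal A_jy)(u)=\tilde k_j(u,u)y(u)-\int_0^u\partial_t\tilde k_j(u,t)\,y(t)\,dt .$$
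It maps $I(t\le\cdot)$ to $\tilde k_j(\cdot,t)I(t\le\cdot)$. Its inverse has the form
$$(\mathcal B_jy)(u)=y(u)/\tilde k_j(u,u)+\int_0^uQ_j(u,x)y(x)\,dx,\tag{3}$$
and extends to finite signed measures. Let $Y_j=\mathcal B_j(\mathcal N_j-\tilde a_j\,du)$. Then
$$E\{Y_j(du)\mid T=t\}=\{I(t\le u)+\delta_j(u,t)\}du,\qquad \delta_j(\cdot,t)=\mathcal B_j\{\lambda_j(\cdot\mid t)-\tilde\lambda_j(\cdot\mid t)\}.\tag{4}$$
For $t>u$, $\delta_j(u,t)$ equals $b_j(u)$, where $b_j=\mathcal B_j(a_j-\tilde a_j)$.

For a Lipschitz function $\varphi$ on $[0,1]$, extended by $\varphi(1)$ to $t>1$, put
$$D_j[\varphi]=\varphi(1)-\int_0^1\varphi'(u)\,Y_j(du).$$
If the pilot is exact, then $E(D_j[\varphi]\mid T)=\varphi(T)$.

We need three weight functions.

- Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,\tau_0]$ and $\chi=1$ on $[\tau,\infty]$. Set
$$W_1=D_2[\chi]D_3[\chi]/E_{\tilde\theta}\chi^2(T),\qquad W_2=D_1[\chi]D_3[\chi]/E_{\tilde\theta}\chi^2(T).$$
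On average, these weights select patients who are event-free at $\tau_0$.
- Let $\psi$ be smooth, with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[c_0,\infty)$, and $\int_0^{c_0}x^i\psi(x)dx=0$ for $0\le i\le\lceil s\rceil$. Set $\psi_u(t)=\psi\{(u-t)/h\}$.
- Let $K_0$ be smooth and supported in $[0,c_0]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Set $K(u)=H^{-1}K_0\{(u-t_0)/H\}$.

An unlabeled record contributes
$$\begin{aligned}\Psi={}&\int K(u)D_2[\psi_u]\{du-Y_1(du)\}+W_1\int K(u)\tilde S(u)Y_1(du)\\&-W_2\int K(u)\tilde S(u)(D_2[\psi_u]-1)\,du .\end{aligned}$$
The last two terms remove the first-order error in the background rates. Two biases remain. One comes from smoothing over a window of width $H$. The other comes from the pilot error within time $h$ after the event. A labeled record estimates both corrections with small variance, through
$$V_0=I(T>t_0)-\int K(u)I(T>u)du,\qquad V_1=\int K(u)\psi_u(T)I(T\le u)\{Y_1(du)-du\}.$$

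Our estimator is
$$\widehat S=\mathbb P_2\Psi+\iota_0\mathbb P_{\mathscr L}V_0+\iota_1\mathbb P_{\mathscr L}V_1,\tag{5}$$
truncated to $[0,1]$ and tuned as in Table 1. For the restricted mean, we use (5) with $K=I_{[t_0,t_1]}$.

**Table 1.** Bandwidths and use of labels.

| Target | Range of $n$ | $h$ | $H$ | $(\iota_0,\iota_1)$ |
|---|---|---|---|---|
| $S(t_0)$ | $n\le N^{\frac{2s+1}{2s+4}}$ | $N^{-1/(2s+4)}$ | $h$ | $(0,0)$ |
| $S(t_0)$ | $N^{\frac{2s+1}{2s+4}}<n\le N^{\frac{4s+3}{4s+7}}$ | $(nN)^{-1/(4s+5)}$ | $\{n/(Nh)\}^{1/2}$ | $(1,0)$ |
| $S(t_0)$ | $n>N^{\frac{4s+3}{4s+7}}$ | $(n/N)^{1/2}$ | $h^{1/2}$ | $(1,1)$ |
| Restricted mean | $n\le N^{\frac{2s+1}{2s+3}}$ | $N^{-1/(2s+3)}$ | $1$ | $(0,0)$ |
| Restricted mean | $n>N^{\frac{2s+1}{2s+3}}$ | $(n/N)^{1/2}$ | $1$ | $(0,1)$ |

#### 2.2.3 Step III: PO Model Estimation without Labels

In this step, integrals in $u$ are over $[t_0,t_1]$. For a trial value $\boldsymbol\beta^*$, let $\tilde\alpha(u;\boldsymbol\beta^*)$ solve $\mathbb P_1\pi(\alpha,\boldsymbol\beta^*,\mathbf Z)=\tilde F(u)$. The pilot $\tilde{\boldsymbol\beta}$ is a root of
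$$\mathbf G(\boldsymbol\beta^*)=\mathbb P_1\Big(\mathbf Z\int\big[Y_1(du)-\pi\{\tilde\alpha(u;\boldsymbol\beta^*),\boldsymbol\beta^*,\mathbf Z\}du\big]\Big),$$
and is zero if there is no root. Write $\tilde\pi(u,\mathbf Z)$ and $\partial_\alpha\tilde\pi(u,\mathbf Z)$ for $\pi$ and $\partial_\alpha\pi$ at the fitted values. Define
$$\tilde{\mathbf e}(u)=\frac{\mathbb P_1\{\mathbf Z\,\partial_\alpha\tilde\pi(u,\mathbf Z)\}}{\mathbb P_1\partial_\alpha\tilde\pi(u,\mathbf Z)},\qquad \mathbf q_u(t)=\{\tilde{\mathbf e}(t)-\tilde{\mathbf e}(u)\}I(t\le u),$$
$$\tilde{\boldsymbol\mu}(u)=\mathbb P_1[\{\mathbf Z-\tilde{\mathbf e}(u)\}\{1-\tilde\pi(u,\mathbf Z)\}],\qquad \tilde{\mathbf A}=\int\mathbb P_1[\{\mathbf Z-\tilde{\mathbf e}(u)\}^{\otimes2}\tilde\pi(1-\tilde\pi)]du,$$
where $\mathbf v^{\otimes2}=\mathbf v\mathbf v^{\sf T}$. The corrected score is
$$\begin{aligned}\boldsymbol\Phi={}&\int\{\mathbf Z-\tilde{\mathbf e}(u)\}\{Y_1(du)-\tilde\pi(u,\mathbf Z)du\}+\int D_2[\mathbf q_u]\{du-Y_1(du)\}\\&-W_1\int\tilde{\boldsymbol\mu}(u)Y_1(du)-W_2\int\tilde S(u)D_2[\mathbf q_u]du .\end{aligned}\tag{6}$$
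Compute $\tilde{\boldsymbol\beta}+\tilde{\mathbf A}^{-1}\mathbb P_2\boldsymbol\Phi$, using a generalized inverse if needed. Repeat with the two halves exchanged, and let $\widehat{\boldsymbol\beta}$ be the average of the two results.

## 3 Asymptotic Results

Write $s=m+\sigma$ with $m$ an integer and $0<\sigma\le1$. The $C^s$ norm is the largest of the supremum norms of the derivatives of order at most $m$ and the $\sigma$-Hölder constants of those of order $m$. Fix $s>2$ and $L\ge4$. We use the following conditions.

**(C1)** The streams are independent given $T$ and satisfy (1).

**(C2)** The parameter $\theta$ lies in the set $\Theta$ defined as follows. The functions $f,a_j,k_j$ have $C^s$ norms at most $L$, and $\lambda_j\ge0$. Moreover, $f\ge1/L$ on $[0,1]$, $S(1)\ge1/L$, and $|k_j(t,t)|\ge1/L$.

**(C3)** For each $d\ge1$, the $d$th factorial moment measure of $\mathcal N_j$ given $T$ has a density bounded by $d!(2L)^d$.

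**(C4)** The vector $\mathbf Z$ has fixed dimension, bounded support and a nonsingular covariance matrix. Model (2) holds, and $\mathcal N$ is independent of $\mathbf Z$ given $T$.

Condition (C3) holds for Poisson streams and for Cox streams with intensities bounded by $2L$. It keeps the expected number of encounters bounded. Condition (C4) is used only in Theorem 3.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C3). The positive constants $c$ and $C$ depend only on $s$, $L$, $\gamma$ and the fixed time points and weight functions.

**Theorem 1.** *If $\theta,\theta'\in\Theta$ and $M^\theta=M^{\theta'}$, then $\theta=\theta'$. Under (C1)–(C3), with probability at least $1-CN^{-2}$,*
$$\sup_{u\le\tau}|\tilde f(u)-f(u)|+\max_j\sup_{u\le\tau,\ t>0}|\tilde\lambda_j(u\mid t)-\lambda_j(u\mid t)|\le CN^{-\gamma s}.$$

**Corollary 1.** *Assume (C1)–(C2), and let the streams be Poisson given $T$. For a new patient, let $\mathcal H$ be the record on $[0,\tau]$. Let $\widehat T$ be a median of $\min(T,\tau)$ given $\mathcal H$ under $\tilde\theta$. Then*
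$$E|\widehat T-\min(T,\tau)|-\inf_gE|g(\mathcal H)-\min(T,\tau)|\le CN^{-\gamma s}.$$

The exponent $\gamma s$ can be taken arbitrarily close to $s/(2s+4)$. Our main result follows. Negative powers of $n$ are read as $+\infty$ when $n=0$.

**Theorem 2.** *For $N\ge2$ and $0\le n\le N$, let*
$$r=\min\{N^{-(s+1)/(2s+4)},\ (nN)^{-(s+1)/(4s+5)},\ n^{-3/8}N^{-1/8}\}.$$
*With the infimum taken over all estimators based on $\mathscr L$ and $\mathscr U$,*
$$cr^2\le\inf_{\check S}\sup_{\mathcal P}E\{\check S-S(t_0)\}^2\le\sup_{\mathcal P}E\{\widehat S-S(t_0)\}^2\le Cr^2 .$$
*The same holds for the target $\int_{t_0}^{t_1}S(u)du$ with*
$$r=\min\{N^{-(s+1)/(2s+3)},\ (nN)^{-1/4}\}.$$
*Both lower bounds hold even for Poisson streams with known background rates.*

The two samples together can give a faster rate than either gives alone. For example, take $s=3$ and $n=N^{4/5}$. Each sample separately gives the rate $N^{-2/5}$ for $S(t_0)$, while their combination gives $N^{-17/40}$.

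**Theorem 3.** *For every fixed law satisfying (C1)–(C4), the estimator $\widehat{\boldsymbol\beta}$, which uses no labels, satisfies*
$$N^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\to\mathrm{Normal}(\mathbf 0,\mathbf A^{-1}\boldsymbol\Sigma\mathbf A^{-1})$$
*in distribution. Here $\boldsymbol\Sigma=E\boldsymbol\Phi_0^{\otimes2}$, and $\mathbf A$ and $\boldsymbol\Phi_0$ are $\tilde{\mathbf A}$ and $\boldsymbol\Phi$ with all pilot quantities replaced by their true values. The matrices $\tilde{\mathbf A}$ and $\mathbb P_2\boldsymbol\Phi^{\otimes2}$ are consistent for $\mathbf A$ and $\boldsymbol\Sigma$.*

These rates also apply under censoring, provided that follow-up is independent of $(T,\mathbf Z,\mathcal N)$ and covers the window with a fixed positive probability. The upper bounds follow by retaining the fully followed patients. The lower bounds persist because such censoring is a randomized function of the uncensored data.

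## 4 Discussion

In this model, labels have a specific role. Unlabeled records have difficulty separating a small shift of the event time from a change in the encounter rate just after it. A labeled patient supplies information on exactly that short period. The estimator (5) uses labels only for this and for the smoothing bias, which is why it can beat root-$n$. PO coefficients are unchanged by a common increasing transformation of time, and this explains why they escape the difficulty.

The structural assumptions are substantive. Condition (C1) excludes a utilization factor shared by the streams, and it excludes rates that rise before the event. If recording lags the clinical event, our $T$ is the time at which the rates change, and the labels must refer to that same time. Our model describes rates given $T$, whereas Liang et al. (2021) describe $T$ given features of the rates, so neither contains the other.

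The results are theoretical, and we report no numerical study. The pilot requires known $s$ and $L$ and a nonconvex minimization. We do not claim that the rate in Corollary 1 or the variance in Theorem 3 is optimal.

## Appendices

Appendix A gives two lemmas on the inverse operators. Appendix B proves Theorem 1 and Corollary 1. Appendices C and D prove Theorems 2 and 3. Expectations of single-patient statistics are taken with the pilot held fixed.

We use the notation
$$R_j\varphi(t)=-\int_0^1\varphi'(u)\delta_j(u,t)du,\qquad c_j[\varphi]=-\int_0^1\varphi'(u)b_j(u)du .$$
By (4),
$$E(D_j[\varphi]\mid T)=(\varphi+R_j\varphi)(T),\qquad R_j\varphi(t)=c_j[\varphi]\ \text{ for } t \text{ to the right of }\operatorname{supp}\varphi'.\tag{A.1}$$

## Appendix A Properties of the Inverse Operators

**Lemma A1.** *Uniformly in $\theta,\tilde\theta\in\Theta$, representation (3) holds with $\|Q_j\|_{C^{s-1}(\mathcal T)}\le C$. Moreover, $\|b_j\|_{C^s}+\|\delta_j\|_{C^s(\mathcal T)}\le C$.*

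*Proof.* For $U,y\in C^\nu(\mathcal T)$ with $\nu>0$, consider
$$g(u,t)=y(u,t)+\int_t^uU(u,x)g(x,t)dx.\tag{A.2}$$
The Neumann series gives a unique bounded solution. We claim that its $C^\nu$ norm is bounded in terms of those of $U$ and $y$.

For $\nu\le1$, increments in $u$ are bounded directly from (A.2), and increments in $t$ by Gronwall's inequality. For $\nu>1$, the series can be differentiated termwise, and
$$\partial_ug=\partial_uy+U(u,u)g+\int_t^u\partial_uU(u,x)g(x,t)dx .$$
Also, $\partial_tg$ solves (A.2) with $y$ replaced by $\partial_ty-U(u,t)y(t,t)$. The substitution $x=t+z(u-t)$ shows that these integrals preserve Hölder classes. Induction on $\lceil\nu\rceil$ proves the claim.

Now drop the index $j$ and take $U(u,x)=\partial_x\tilde k(u,x)/\tilde k(u,u)$, which is in $C^{s-1}$. The solution with $y=U$ is the resolvent kernel. Dividing it by $\tilde k(t,t)$ gives $Q(u,t)$, which proves the first assertion.

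On $\mathcal T$ we have $\delta(u,t)=b(u)+g(u,t)$, where $g$ solves (A.2) with $y(u,t)=(k-\tilde k)(u,t)/\tilde k(u,u)$. Since $y\in C^s$, both $g$ and $\partial_tg$ are bounded in $C^{s-1}$. Integration by parts rewrites the equation as
$$\tilde k(u,t)g(t,t)+\int_t^u\tilde k(u,x)\partial_xg(x,t)dx=(k-\tilde k)(u,t).$$
Differentiate in $u$ and divide by $\tilde k(u,u)$. The result is an equation of type (A.2) for $\partial_ug$, with kernel and free term bounded in $C^{s-1}$. Hence $g$ is bounded in $C^s$. The same argument with $a-\tilde a$ in place of $k-\tilde k$, evaluated at $t=0$, handles $b$. ∎

**Lemma A2.** *Assume (C1)–(C3). For $j\in J$, let $\nu_j$ be $\mathcal N_j$, $Y_j$ or Lebesgue measure. For bounded measurable $w$ on $[0,1]^J$,*
$$E\Big[\Big\{\int w\prod_{j\in J}\nu_j(du_j)\Big\}^2\Bigm| T\Big]\le C\|w\|_2^2 .$$

*Proof.* For one factor $\mathcal N_j$, use (C3) with $d=1,2$. For Lebesgue measure, use the Cauchy–Schwarz inequality. For $Y_j$, write $\int w\,dY_j=\int(\mathcal B_j^*w)(d\mathcal N_j-\tilde a_jdu)$, and note that the adjoint $\mathcal B_j^*$ is bounded on $L^2$. For several factors, apply the one-factor bound successively, conditioning on $T$ and the remaining streams. ∎

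## Appendix B Identification and Convergence Rate of the Pilot

### Proof of Theorem 1

**Identification.** Suppose $M^\theta=M^{\tilde\theta}$ for some $\tilde\theta\in\Theta$, and build the operators from $\tilde\theta$. Put $y_j(u,t)=I(t\le u)+\delta_j(u,t)$. The moment measures have continuous densities. Subtracting $\tilde a_j$ and applying $\mathcal B_j$ in each coordinate gives
$$E_\theta\prod_{j\in J}y_j(u_j,T)=E_{\tilde\theta}\prod_{j\in J}I(T\le u_j)\quad\text{for all }J\text{ and }(u_j).$$

Fix $u\in(0,1]$ and let $V(t)=\{1-y_2(u,t)\}y_3(u,t)$. The corresponding product of indicators is zero. Hence $E_\theta V(T)=0$ and $E_\theta\{V(T)y_1(w,T)\}=0$ for every $w$. Applying $\mathcal A_1$ gives $E_\theta\{V(T)\lambda_1(w\mid T)\}=0$, so
$$\int_0^wk_1(w,t)V(t)f(t)dt=0\quad\text{for all }w\le1.$$
Differentiation and Gronwall's inequality, with $|k_1(w,w)|\ge1/L$, show that $V=0$ almost everywhere on $[0,1]$. Since $V$ is constant on $t>1$ and has mean zero, it vanishes there too.

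Exchanging streams 2 and 3 shows that $y_2=y_2y_3=y_3$. Thus $y_2(u,T)\in\{0,1\}$ almost surely. The function $y_2(u,\cdot)$ is continuous on $[0,u]$ and equals $b_2(u)$ afterwards. Its mean is $\tilde F(u)\in(0,1)$. It must therefore be $I(t\le u)$, with $b_2(u)=0$, or $I(t>u)$, with $b_2(u)=1$.

As $b_2$ is continuous, the same case holds for every $u$. The second case would give $S(u)=\tilde F(u)$ for all $u$, which fails as $u\downarrow0$. Hence $\delta_2=0$ and $F=\tilde F$. By symmetry every $\delta_j$ vanishes, and $\theta=\tilde\theta$.

We prove the rate in six steps. It suffices to consider large $N$.

**Step 1: Concentration.** Take a box with endpoints on the grid of mesh $1/N$. Put $X=\prod_{j\in J}\mathcal N_j(I_j)$ and $v=\prod_{j\in J}(|I_j|+\ell)$, so that $v\ge\ell^3\ge1/N$. By (C1) and (C3), $EX^p\le C_pv$ for each integer $p\ge2$. Rosenthal's (1970) inequality gives
$$E|\mathbb P_1X-EX|^p\le C_p\{(EX^2/N)^{p/2}+N^{1-p}EX^p\}\le C_p'(v/N)^{p/2}.$$
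There are $O(N^6)$ grid boxes. Every box lies between two grid boxes whose $M^\theta_J$-measures differ by $O(1/N)$, and $1/N\le(v/N)^{1/2}$. Therefore
$$\mathrm{pr}(\|\widehat M-M^\theta\|_\ell>\ell^{s+2})\le C_p''N^6(N\ell^{2s+4})^{-p/2}\le CN^{-2}$$
for large $p$. Outside this event,
$$\|M^{\tilde\theta}-M^\theta\|_\ell\le3\ell^{s+2}.\tag{A.3}$$
The rest of the proof is deterministic.

**Step 2: Localization.** Let $\zeta=\max_j(\|b_j\|_{C^1}+\|\delta_j\|_{C^1(\mathcal T)})$. The set $\Theta$ is compact in the supremum norm, and the moments are continuous and injective on it. Hence $\|\theta-\tilde\theta\|_\infty\to0$ uniformly over pairs satisfying (A.3). By (3), $b_j$ and $\delta_j$ then tend to zero uniformly. Lemma A1 and interpolation give $\zeta\to0$, again uniformly.

**Step 3: Test functions.** Put $\tau'=(1+\tau)/2$. Fix a smooth $\omega$ with $0\le\omega\le1$, $\omega=0$ on $[0,\tau']$ and $\omega(1)=1$.

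Say that $\varphi$ has *height* $q\ge1$ if $\varphi'$ is supported in an interval of length at most $3\ell$ and $|\varphi^{(i)}|\le Cq\ell^{-i}$ for $i=0,1,2$. Give such a function the cost $q\ell^{-1/2}$, and give $\omega$ the cost 1. For functions of these types,
$$\Big|E_\theta\prod_{j\in J}(\varphi_j+R_j\varphi_j)(T)-E_{\tilde\theta}\prod_{j\in J}\varphi_j(T)\Big|\le C\ell^{s+2}\prod_{j\in J}\operatorname{cost}(\varphi_j).\tag{A.4}$$

To see this, note that $D_j[\varphi]$ is a constant of size $O(q)$ minus $\int(\mathcal B_j^*\varphi')d\mathcal N_j$, where
$$(\mathcal B_j^*\varphi')(x)=\varphi'(x)/\tilde k_j(x,x)+\int_x^1Q_j(u,x)\varphi'(u)du .$$
The first summand has supremum and total variation $O(q/\ell)$. It is thus a signed mixture, of total mass $O(q/\ell)$, of indicators of intervals no longer than $3\ell$. Since $Q_j$ is bounded in $C^1$, the second summand has supremum and total variation $O(q)$. It is a mixture of interval indicators of total mass $O(q)$. For $\omega$, all these masses are $O(1)$, with unrestricted intervals. Expanding $\prod_jD_j[\varphi_j]$ and using (A.3) proves (A.4).

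A *bump at $p$* is a smooth function $\varphi$ of height $1/\ell$ with the following two properties. It is supported inside an interval of length $\ell$ that lies in $[0,\tau']$ and within distance $2\ell$ of $p$. It satisfies $\int\varphi P=P(p)$ for all polynomials $P$ of degree at most $\lceil s\rceil$.

Every such interval carries a bump: multiply a rescaled nonnegative smooth cutoff by a suitable polynomial. Integration against a bump evaluates a function of bounded $C^s$ norm at $p$ with error $O(\ell^s)$.

For a bump, integration by parts on each side of $u=t$ gives $|R_j\varphi(t)|\le C\zeta\{1+|\varphi(t)|\}$. Hence
$$E|\varphi(T)|\le C,\qquad E|R_j\varphi(T)|\le C\zeta.\tag{A.5}$$
Define
$$x=\max_j\max\Big\{\sup_{u\le\tau',\,t>0}|\delta_j(u,t)|,\ \sup_{t\le\tau'}|R_j\omega(t)|\Big\},$$
and note that $x\le C\zeta$.

**Step 4: Rates before the event.** Let $\varphi$ be a bump, or the tail integral $t\mapsto\int_t^1\kappa$ of a bump $\kappa$. Apply (A.4) with $\varphi$ in stream $j$ and $\omega$ in the other two streams. The expectation under $\tilde\theta$ is zero.

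Under $\theta$, the event $T\le\tau'$ contributes $O(x^2)$, because $E|(\varphi+R_j\varphi)(T)|\le C$. By (A.1), the event $T>\tau'$ contributes $c_j[\varphi]$ times a number that is at least $S(1)-C\zeta\ge1/(2L)$. Consequently,
$$|c_j[\varphi]|\le C(\ell^{s+1/2}+x^2)\le C(\ell^s+\zeta x).\tag{A.6}$$
For a tail integral, $c_j[\varphi]=\int\kappa b_j$. Therefore $\sup_{u\le\tau'}|b_j(u)|\le C(\ell^s+\zeta x)$.

**Step 5: Rates after the event.** Given $0\le t\le u\le\tau'$, choose a bump $\varphi$ at $t$ and a bump $\kappa$ at $u$, with the support of $\varphi$ to the left of that of $\kappa$. Intervals starting at $z=\min(t,\tau'-2\ell)$ and at $\min\{\max(u,z+\ell),\tau'-\ell\}$ will do. Let $\xi$ be either $\int_0^\cdot\kappa$ or $\omega$. In both cases $\varphi\xi=0$.

For $j'\ne j$, (A.4) and (A.1) give
$$\big|E(\varphi R_j\xi)+c_{j'}[\varphi]E\xi+E(R_{j'}\varphi\,R_j\xi)\big|\le C\ell^s,$$
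with all functions evaluated at $T$. On $T\le\tau'$ we have $|R_j\xi|\le Cx$. On $T>\tau'$ we have $R_{j'}\varphi=c_{j'}[\varphi]$. Thus (A.5) and (A.6) imply
$$|E(\varphi R_j\xi)|\le C(\ell^s+\zeta x).$$

For the first choice of $\xi$, the product of the two supports lies in $\mathcal T$. Taylor expansion on this convex set, using Lemma A1, gives
$$E(\varphi R_j\xi)=-\iint\kappa(u')\varphi(t')f(t')\delta_j(u',t')\,du'dt'=-f(t)\delta_j(u,t)+O(\ell^s).$$
For $\xi=\omega$, the function $R_j\omega$ is bounded in $C^s[0,\tau']$, so $E(\varphi R_j\omega)=f(t)R_j\omega(t)+O(\ell^s)$.

Since $f\ge1/L$, Steps 4 and 5 show that $x\le C(\ell^s+\zeta x)$. As $\zeta\to0$, we conclude that
$$\max_j\sup_{u\le\tau',\,t>0}|\delta_j(u,t)|\le x\le C\rho.\tag{A.7}$$
The bound on the rates follows because $\lambda_j-\tilde\lambda_j=\mathcal A_j\delta_j$.

**Step 6: The density.** Let $\varphi$ be a bump at $t\le\tau$. Let $\xi$ have height 1, equal 1 on the support of $\varphi$, and vanish outside a subinterval of $[0,\tau']$ of length at most $3\ell$.

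We have $|R_2\xi|\le Cx$ and $|R_1\varphi|\le Cx/\ell$. Together with (A.5), this gives
$$E\{(\varphi+R_1\varphi)(\xi+R_2\xi)\}=\int\varphi f+O(x).$$
By (A.4), $|\int\varphi(f-\tilde f)|\le C\rho$. Hence $|f(t)-\tilde f(t)|\le C\rho$. ∎

### Proof of Corollary 1

The total variation distance between two Poisson laws is at most the $L^1$ distance between their intensities. On the event of Theorem 1, the laws of $\{\min(T,\tau),\mathcal H\}$ under $\theta$ and $\tilde\theta$ are therefore within $C\rho$ in total variation. The loss is bounded by one, and $\widehat T$ minimizes its expectation under $\tilde\theta$. So its excess risk under $\theta$ is at most $2C\rho$. The exceptional event contributes $O(N^{-2})$. ∎

## Appendix C Minimax Rates

Direct substitution shows that every row of Table 1 satisfies
$$r^2=\frac1{NhH},\qquad h\le H\le1,\qquad r\le h^{s+1},\qquad n\le NhH^2,\qquad n\le Nh^2.\tag{A.8}$$

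### Proof of Theorem 2: Upper Bound

Work on the event (A.3), so that (A.7) holds and $\sup_{u\le\tau}|\tilde S-S|\le C\rho$. The complementary event adds $O(N^{-2})$ to the risk.

Since $|R_j\chi|\le C\rho$, we have $EW_j=1+O(\rho)$. We also have $E(W_j\mid T)=O(\rho^2)$ on $T\le\tau_0$. Suppose that $V$ depends only on stream $j$, that $E(V\mid T)$ is bounded by $C$, and that it equals a constant $v=O(\rho)$ on $T>\tau_0$. Conditional independence gives
$$E(VW_j)=vEW_j+E[\{E(V\mid T)-v\}E(W_j\mid T)]=v+O(\rho^2).\tag{A.9}$$

The mean of the first term of $\Psi$ is
$$\int K(u)E[\{I(T>u)-\delta_1(u,T)\}(\psi_u+R_2\psi_u)(T)]du .$$
On $T>u$, the product inside the expectation is $\{1-b_1(u)\}(1+c_2[\psi_u])$. On $T\le u$, it is $-\delta_1(u,T)\psi_u(T)+O(\rho^2)$. As $\|K\|_1\le C$, the mean equals
$$\int K(u)\big[S(u)\{1-b_1(u)+c_2[\psi_u]\}-\Gamma(u)\big]du+O(\rho^2),$$
where $\Gamma(u)=\int_0^u\delta_1(u,t)\psi_u(t)f(t)dt$.

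By (A.9), the other two terms of $\Psi$ have means $\int K\tilde Sb_1+O(\rho^2)$ and $-\int K(u)\tilde S(u)c_2[\psi_u]du+O(\rho^2)$. Therefore
$$E\Psi=\int KS-\int K\Gamma+O(\rho^2).$$

The kernel $K(u)\psi_u'(v)$ has squared $L^2$ norm at most $C/(hH)$. The same bound holds after multiplying it by $\tilde S(u)$ and integrating in $u$. The remaining kernels involve only $K$, $K\tilde S$ and the fixed function $\chi'$. Lemma A2 gives $E\Psi^2\le C/(hH)$.

Next consider the two biases.

- The vanishing moments of $\psi$ and Lemma A1 give $|\Gamma(u)|\le Ch^{s+1}$. Alternatively, $EV_1=\int K\Gamma$ by (4), and Lemma A2 gives
$$EV_1^2\le C\int K(u)^2\,\mathrm{pr}(u-h\le T\le u)du\le Ch/H.$$
- For the pointwise target, $|\int KS-S(t_0)|\le CH^{s+1}$. Alternatively, $EV_0=S(t_0)-\int KS$. The variable $V_0$ is bounded and vanishes unless $T\in[t_0,t_0+H]$, so $EV_0^2\le CH$. For the restricted mean, this bias is absent.

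The mean squared error is thus at most a constant times
$$\rho^4+\frac1{NhH}+\Big\{\iota_0\frac Hn+(1-\iota_0)H^{2s+2}\Big\}+\Big\{\iota_1\frac h{nH}+(1-\iota_1)h^{2s+2}\Big\}.$$
Terms with a zero coefficient are omitted, as is the first brace for the restricted mean. We have $\rho^4\le N^{-1}\le r^2$. Under Table 1, each remaining term equals $r^2$. ∎

### Proof of Theorem 2: Lower Bound

**Two hypotheses.** Under both hypotheses, the three streams are identically distributed Poisson processes given $T$, with $a_j=1$. Under $P_0$, let $f_0=1/2$ and $k_j=1$.

Let $\varpi\ge0$ be smooth and supported in $[-c_0,c_0]$, with $\varpi(0)=1$. Let $\kappa$ be a smooth probability density supported in $(0,c_0)$, and put $\kappa_h(x)=\kappa(x/h)/h$. For a small constant $c_*$, set
$$\epsilon=c_*r,\qquad \Delta(u)=\epsilon\,\varpi\{(u-t_0)/H\}.$$
Under $P_1$, let
$$f_1=\tfrac12+\Delta',\qquad k_j=1+g,\qquad g(u,t)=-\Delta(u)\kappa_h(u-t)/f_1(t).$$

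By (A.8), the $C^s$ norms of $\Delta'$ and $g$ are at most $C\epsilon h^{-s-1}\le Cc_*$. So both laws are in $\mathcal P$ when $c_*$ is small. The values of $S(t_0)$ differ by $\epsilon$. When $H=1$, the restricted means differ by at least $c\epsilon$.

**One labeled record.** Apply the chain rule for Kullback–Leibler divergence and the inequality $a\log(a/b)-a+b\le(a-b)^2/b$. The divergence is at most
$$C\int(\Delta')^2+C\iint g^2\le C\epsilon^2(1/H+H/h).\tag{A.10}$$

**One unlabeled record.** The superposition $X$ of the three streams is sufficient. Let $\Pi$ be the Poisson law with rate 3 on $[0,1]$. Put
$$\Lambda_t=e^{-3(1-t)}2^{\#\{x\in X:\,x\ge t\}},\qquad \bar g(t)=\int_t^1g(u,t)du,\qquad \mathcal E_t=e^{-3\bar g(t)}\prod_{x\in X}\{1+g(x,t)/2\},$$
where $g(x,t)=0$ for $x<t$. The two densities of $X$ with respect to $\Pi$ are
$$p_0=\tfrac12+\tfrac12\int_0^1\Lambda_t\,dt,\qquad p_1=\tfrac12+\int_0^1\Lambda_t\mathcal E_tf_1(t)dt .$$
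Write $p_1-p_0=\mathrm{I}+\mathrm{II}$, where
$$\mathrm I=\int\Lambda_t\Delta'(t)dt+\int\Lambda_t\Big\{\tfrac12\sum_{x\in X}g(x,t)-3\bar g(t)\Big\}f_1(t)dt,$$
$$\mathrm{II}=\int\Lambda_t\Big\{\mathcal E_t-1-\tfrac12\sum_{x\in X}g(x,t)+3\bar g(t)\Big\}f_1(t)dt .$$

Between points of $X$, the derivative of $\Lambda_t$ is $3\Lambda_t$. At $x\in X$ it jumps by $-\Lambda_x/2$. Integrate the first term of $\mathrm I$ by parts, and insert the definition of $g$ in the second. This gives
$$\mathrm I=\tfrac12\sum_{x\in X}\Delta(x)\bar\Lambda_x-3\int\Delta(u)\bar\Lambda_u\,du,\qquad \bar\Lambda_u=\int\kappa_h(u-t)(\Lambda_u-\Lambda_t)dt .$$

Let $m_0=\#X$, and let $m_1$ be the number of points of $X$ in $[t_0-2H,t_0+2H]$. Let $m_2$ be the number of pairs of distinct points in that interval at distance at most $h$. Since $|\bar\Lambda_u|\le C2^{m_0}\{h+\#(X\cap[u-h,u))\}$,
$$|\mathrm I|\le C2^{m_0}\epsilon(hH+hm_1+m_2).$$

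The expression in braces in $\mathrm{II}$ is at most, in absolute value,
$$C\Big\{\bar g(t)^2+|\bar g(t)|\sum_x|g(x,t)|+2^{m_0}\sum_{x\ne x'}|g(x,t)g(x',t)|\Big\}.$$
Here $|\bar g|\le C\epsilon$, and $\bar g$ is supported in an interval of length $O(H)$. Also $\int|g(x,t)|dt\le C|\Delta(x)|$, and
$$\int|g(x,t)g(x',t)|dt\le Ch^{-1}|\Delta(x)\Delta(x')|\,I(|x-x'|\le h).$$
Thus $|\mathrm{II}|\le C4^{m_0}\epsilon^2(H+m_1+m_2/h)$. As $\epsilon\le h$,
$$|p_1-p_0|\le C4^{m_0}\epsilon(hH+hm_1+m_2).$$

Weighting $\Pi$ by $16^{m_0}$ gives a constant multiple of the Poisson law with rate 48. Under that law, $Em_1^2\le CH$. Separating identical, overlapping and disjoint pairs gives $Em_2^2\le C(hH+h^2H+h^2H^2)$. Since $p_0\ge1/2$, the divergence for an unlabeled record is at most
$$E_\Pi\{(p_1-p_0)^2/p_0\}\le C\epsilon^2hH.\tag{A.11}$$

**Conclusion.** By (A.8), (A.10) and (A.11), the divergence for the whole sample is at most
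$$C\epsilon^2(n/H+nH/h+NhH)\le3Cc_*^2 .$$
If two laws have divergence at most $a$, every test has maximal error probability at least $e^{-a}/4$ (Tsybakov, 2009, Theorem 2.2). The targets are at least $c\epsilon$ apart. Hence every estimator has mean squared error at least $cr^2$ under one of the two laws. ∎

## Appendix D PO Model Estimation

### Proof of Theorem 3

Integrals in $u$ are over $[t_0,t_1]$. Put $\pi_0(u,\mathbf Z)=\mathrm{pr}(T\le u\mid\mathbf Z)$, and let $\mathbf e_0$ be the true value of $\tilde{\mathbf e}$. The equation $E\pi\{\alpha(u),\boldsymbol\beta,\mathbf Z\}=F(u)$ shows that $\alpha$ is continuously differentiable with $\alpha'>0$.

The conditional density of $T$ is $\alpha'\partial_\alpha\pi$, and $\pi(1-\pi)=\alpha\partial_\alpha\pi$. Therefore
$$\mathbf e_0(u)=E(\mathbf Z\mid T=u),\qquad E[\{\mathbf Z-\mathbf e_0(u)\}\pi_0(1-\pi_0)]=\mathbf 0.\tag{A.12}$$
On $[t_0,t_1]$, $\pi_0(1-\pi_0)$ is bounded away from zero. So $\mathbf A$ is positive definite by (C4).

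**The pilot.** As $\mathbf Z$ is bounded, empirical averages of smooth functions of $(\alpha,\boldsymbol\beta^*,\mathbf Z)$ converge at rate $N^{-1/2}$, uniformly on compact parameter sets.

The function $\mathcal B_1^*I_{[t_0,t_1]}$ depends on $\mathscr U_1$. However, it has bounded jumps at $t_0$ and $t_1$ and a uniformly bounded derivative elsewhere. Let $\mathbb G(v)=(\mathbb P_1-E)(\mathbf Z\,\mathcal N_1[0,v])$. Integration by parts bounds the sampling error of $\mathbb P_1(\mathbf Z\int dY_1)$ by a constant times
$$|\mathbb G(t_0)|+|\mathbb G(t_1)|+\int_0^1|\mathbb G(v)|dv+|(\mathbb P_1-E)\mathbf Z|=O_p(N^{-1/2}).$$
By (4), (A.7) and Theorem 1, it follows that $\mathbf G(\boldsymbol\beta)=O_p(\rho)$.

Implicit differentiation shows that $-\partial\mathbf G/\partial\boldsymbol\beta^*$ is the matrix $\tilde{\mathbf A}$ evaluated at $\boldsymbol\beta^*$. Thus $\mathbf G$ is the gradient of a concave function. With probability tending to one, that function is uniformly strongly concave near $\boldsymbol\beta$. Hence $\mathbf G$ has a unique root with probability tending to one, and $\tilde{\boldsymbol\beta}-\boldsymbol\beta=O_p(\rho)$.

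By smoothness, $\tilde\alpha$, $\tilde{\mathbf e}$, $\tilde{\mathbf e}'$ and $\tilde{\boldsymbol\mu}$ have uniform errors $O_p(\rho)$ on $[0,t_1]$. For $\tilde{\mathbf e}'$, this uses the bound on $\tilde f$. Likewise $\tilde{\mathbf A}-\mathbf A=O_p(\rho)$.

**The mean of the score.** The first term of (6) has mean
$$\int E[\{\mathbf Z-\tilde{\mathbf e}(u)\}(\pi_0-\tilde\pi)]du+\int E[\{\mathbf Z-\tilde{\mathbf e}(u)\}\delta_1(u,T)]du .$$
Expand the first integral in the log odds. By (A.12), the error in $\log\tilde\alpha(u)$ cancels to first order, leaving $\mathbf A(\boldsymbol\beta-\tilde{\boldsymbol\beta})+O_p(\rho^2)$.

Split the second integral according to whether $T\le u$ or $T>u$. By (A.12), it equals
$$\int\big[E\{\mathbf q_u(T)\delta_1(u,T)\}+\tilde{\boldsymbol\mu}(u)b_1(u)\big]du+O_p(\rho^2).$$

Because $\mathbf q_u(t)=\mathbf 0$ for $t>u$, (A.1) shows that the second term of (6) has mean
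$$\int\big[S(u)c_2[\mathbf q_u]-E\{\mathbf q_u(T)\delta_1(u,T)\}\big]du+O_p(\rho^2).$$
By (A.9), the last two terms have total mean
$$-\int\big[\tilde{\boldsymbol\mu}(u)b_1(u)+\tilde S(u)c_2[\mathbf q_u]\big]du+O_p(\rho^2).$$
All first-order errors in the encounter rates cancel, so
$$E\boldsymbol\Phi=\mathbf A(\boldsymbol\beta-\tilde{\boldsymbol\beta})+O_p(\rho^2).\tag{A.13}$$
The same calculation at the true values gives $E\boldsymbol\Phi_0=\mathbf 0$.

**The limit law.** By Step 2 of Appendix B and interpolation, $\tilde\theta\to\theta$ in $C^1$ in probability. So each $\mathcal B_j$ converges to its true version in $L^2$ operator norm.

The score $\boldsymbol\Phi$ is a sum of multilinear integrals in distinct streams. Their kernels converge in $L^2$ to those of $\boldsymbol\Phi_0$, uniformly in $\mathbf Z$. By (C4), Lemma A2 also holds conditionally on $(T,\mathbf Z)$. Hence $E|\boldsymbol\Phi_0|^2<\infty$ and $E|\boldsymbol\Phi-\boldsymbol\Phi_0|^2=o_p(1)$.

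Since $\mathscr U_2$ is independent of the pilot, Chebyshev's inequality gives
$$\mathbb P_2\boldsymbol\Phi-E\boldsymbol\Phi=\mathbb P_2\boldsymbol\Phi_0+o_p(N^{-1/2}).$$
Combining this with (A.13) and $\rho^2=o(N^{-1/2})$,
$$\tilde{\boldsymbol\beta}+\tilde{\mathbf A}^{-1}\mathbb P_2\boldsymbol\Phi-\boldsymbol\beta=\mathbf A^{-1}\mathbb P_2\boldsymbol\Phi_0+o_p(N^{-1/2}).$$
Averaging over the two assignments of the halves and applying the central limit theorem gives the stated limit. The $L^2$ convergence of $\boldsymbol\Phi$ and the law of large numbers give $\mathbb P_2\boldsymbol\Phi^{\otimes2}\to\boldsymbol\Sigma$ in probability. ∎
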